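# Dimension-free acceleration in derivative-free optimization of convex functions with decaying Hessian spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a randomized limited memory method, `MLDFO`, that minimizes a twice continuously differentiable convex function from function values alone. Suppose that the Hessian satisfies $\operatorname{tr}H(x)^p\le S^p$ at every point, with known $S$ and $p\in[\frac12,1]$, and that a minimizer lies within a known distance $R$ of the starting point. The eigenvectors of the Hessian are unknown and may vary with $x$. For $p>\frac12$, `MLDFO` reaches an expected error $\varepsilon$ with $\mathcal O_p((SR^2/\varepsilon)^p)$ function evaluations, whatever the number $n$ of variables. A lower bound shows that this is optimal among bounds independent of $n$. For $p=\frac12$, it needs $(SR^2/\varepsilon)^{1/2+o(1)}$ evaluations, and the exponent is again optimal. The function values may be exact or have errors that are polynomially small in $\varepsilon$ and $1/n$. No bound independent of $n$ exists for $p>1$ or for deterministic methods.

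**Keywords.** Derivative-free optimization; subspace technique; effective dimension; Moreau envelope; complexity

**AMS Subject Classification:** primary 90C56; secondary 90C25, 90C60.

## 1 Introduction

We study the unconstrained derivative-free optimization (DFO) problem

$$\min\ f(x)\quad\text{s.t.}\quad x\in\mathbb R^n, \tag{1}$$

where $f$ is convex and only its values can be computed. We write $g(x)$ for the gradient, $H(x)$ for the Hessian, and $\widehat f$ for the minimum value. Norms are Euclidean, and $R$ is a bound on the distance from the starting point $x_0$ to a minimizer.

The subspace solver `SSDFO` of Kimiaei, Neumaier & Faramarzi [9] stores few vectors and remains competitive for thousands of variables. Nevertheless, each of its iterations spends $n$ function evaluations on a finite difference gradient, and its complexity bound is proportional to $n$. A subspace method ought to do better when most directions carry little curvature. We ask whether the factor $n$ can then be removed entirely while keeping both acceleration and limited memory. For convex functions the answer is yes.

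### 1.1 Related work

Table 1 lists the closest bounds. Here $L$ is a Lipschitz constant of the gradient, the $L_i$ are coordinatewise Lipschitz constants, $\mu$ is a strong convexity constant, and $\widetilde{\mathcal O}$ hides logarithms.

| source | convex functions treated | evaluations for error $\varepsilon$ |
|---|---|---|
| Nesterov & Spokoiny [13] | Lipschitz gradient | $\mathcal O(n(LR^2/\varepsilon)^{1/2})$ |
| coordinate descent [1, 14] | known $L_i$ | $\mathcal O(\sum_i(L_iR^2/\varepsilon)^{1/2})$ |
| Yue et al. [18] | strongly convex quadratics | $\widetilde{\mathcal O}(\mu^{-1/2}\operatorname{tr}H^{1/2})$ |
| Yue et al. [18] | Lipschitz Hessian, $\operatorname{tr}H^{1/2}\le S^{1/2}$ | $\widetilde{\mathcal O}((SR^2/\varepsilon)^{1/2}+n\varepsilon^{-2/7})$ |
| this paper | $\operatorname{tr}H^{1/2}\le S^{1/2}$ | $(SR^2/\varepsilon)^{1/2+o(1)}$ |
| this paper | $\operatorname{tr}H^p\le S^p$, $\frac12<p\le1$ | $\mathcal O_p((SR^2/\varepsilon)^p)$ |

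Table 1: Complexity bounds for convex DFO. Problem constants are omitted in the term $n\varepsilon^{-2/7}$.

Yue et al. [18] proposed to measure DFO problems by $\sup_x\operatorname{tr}H(x)^p$. The case $p=1$ needs no acceleration, and trace or matrix bounds of this kind are also studied in [11, 15, 19, 20]. Beyond quadratics, the bounds of [18] retain a term linear in $n$.

The coordinate descent bound depends on the basis. We always have $\operatorname{tr}H^{1/2}\le\sum_iL_i^{1/2}$, and the right side can grow with $n$ even when $H$ has rank one. Random subspaces are used in [4, 16], and [16] treats functions that depend only on a fixed subspace of low dimension. To our knowledge, no bound independent of $n$ and better than $\mathcal O(\varepsilon^{-1})$ was known for general convex functions with $\operatorname{tr}H(x)^p\le S^p$ and $\frac12\le p<1$.

Several of our ingredients are known:

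- Gaussian finite differences are analysed in [3, 13].
- Each level of our method is a variant of Nesterov's scheme [12] applied to a Moreau envelope, as in [7, 10]. Its errors are of the type studied by Devolder et al. [6].
- Recursion over scales of curvature appears in Kelner et al. [8] and, for linear systems, in Dereziński & Sidford [5].
- For quadratics with power law spectra, Yarotsky [17] accelerates stochastic gradient descent by using memory on many time scales.

### 1.2 Assumptions

For $h>0$, the **effective dimension** of $f$ at step size $h$ is

$$d(h):=\sup_x\ \operatorname{tr}\big[hH(x)(I+hH(x))^{-1}\big]. \tag{2}$$

Roughly, it counts the eigenvalues above $1/h$ and adds a fractional contribution for the others. The function $d(h)$ is nondecreasing, and $d(h)/h$ is nonincreasing. We assume that

(A1) $f$ is convex, twice continuously differentiable, and has a minimizer;

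(A2) $d(h)\le(Sh)^p$ for all $h>0$, with known $S>0$ and $p\in[\frac12,1]$;

(A3) the computed values form a measurable function $\widetilde f$ with $|\widetilde f-f|\le\omega$, for a known $\omega>0$.

For exact values, $\omega$ may be chosen as small as desired.

Since $s/(1+s)\le s^p$, the bound $\operatorname{tr}H(x)^p\le S^p$ implies (A2). It also suffices that the $i$th largest eigenvalue of every $H(x)$ is at most $Li^{-\nu}$ with $1<\nu\le2$. In that case, comparison with an integral gives $d(h)\le(Lh)^p\,\pi p/\sin(\pi p)$ with $p=1/\nu$.

Taking $1/h$ equal to a positive eigenvalue of $H(x)$ in (A2) shows that this eigenvalue is at most $2^{1/p}S\le4S$. From now on we therefore use the Lipschitz constant $L:=4S$.

### 1.3 Overview of the new method

#### 1.3.1 `MLDFO`

A gradient estimate from $m\ll n$ random directions has an error about $\sqrt{n/m}$ times as long as the gradient. The usual analysis of acceleration tracks the distance to a minimizer, so it is charged for this whole error. Three devices avoid the resulting factor $n$.

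**A potential that ignores flat directions.** We replace the squared distance by a Moreau envelope. Random errors then cost $d(h)$ instead of $n$.

**Approximating a gradient instead of a point.** Each level looks for a point whose gradient is close to that of a proximal point. The two points themselves may be far apart.

**One subspace dimension for each scale.** A level with step size $h$ samples in subspaces whose dimension is governed by $d(h)$. Levels with short steps run often and use small subspaces. Levels with long steps run rarely and use large ones. The accuracy deteriorates only by a constant factor from one level to the next.

#### 1.3.2 Complexity result

For $T\ge4$, let $A(T)$ stand for $\exp(C\sqrt{\log T}\,\log\log T)=T^{o(1)}$. Here $C$ is a sufficiently large absolute constant, which may differ between occurrences. Let $C_p$ denote a constant depending only on $p>\frac12$, and put $C_{1/2}:=\infty$.

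Assume (A1)–(A3), $T:=SR^2/\varepsilon\ge4$, and $\omega\le\varepsilon/(n^2TA(T))$. Corollary 4.2 shows that

$$\min\{C_p,A(T)\}\,T^p$$

function evaluations suffice for an expected error $\varepsilon/2$. The method stores $\mathcal O(\sqrt{\log T})$ vectors. Theorem 5.1 shows that order $T^p$ evaluations are necessary when $n\ge T^p$, even for quadratics with exact values.

## 2 Ingredients

### 2.1 Finite differences in a random subspace

`RandDiff` takes a point $y$ and a number $m$ of directions. It draws independent standard normal vectors $\xi_1,\dots,\xi_m\in\mathbb R^n$ and, with $\tau:=\sqrt{\omega/(Ln)}$, returns

$$\widetilde g:=\frac1m\sum_{i=1}^m\frac{\widetilde f(y+\tau\xi_i)-\widetilde f(y)}{\tau}\,\xi_i .$$

This takes $m+1$ function evaluations and $\mathcal O(1)$ vectors of storage. With $g:=g(y)$, we split

$$\widetilde g=g+\zeta+b,\qquad \zeta:=\frac1m\sum_{i=1}^m(g^T\xi_i)\xi_i-g .$$

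Thus $\zeta$ is the sampling error, and $b$ collects the truncation and rounding errors.

**2.1 Proposition.** *Assume (A1)–(A3).*

*(i) We have $\mathbb E\zeta=0$ and $\mathbb E\|b\|^2\le\beta:=16Ln^2\omega$.*

*(ii) Let $U$ be convex and twice continuously differentiable, with $\nabla^2U\preceq I/s$ and $\operatorname{tr}\nabla^2U\le D/s$ everywhere. Then, for all $x\in\mathbb R^n$ and $a>0$,*

$$\mathbb E\,U(x-a\zeta)\le U(x)+\frac{a^2(D+2)}{2sm}\|g\|^2 . \tag{3}$$

*Proof.* (i) The first claim follows from $\mathbb E\xi_i\xi_i^T=I$. The $i$th difference quotient differs from $g^T\xi_i$ by at most $L\tau\|\xi_i\|^2/2+2\omega/\tau$. Since $\mathbb E\|\xi_i\|^6=n(n+2)(n+4)\le15n^3$, convexity of the squared norm gives

$$\mathbb E\|b\|^2\le\tfrac{15}2L^2\tau^2n^3+8\omega^2n/\tau^2\le\beta .$$

(ii) We may assume $g\ne0$. Let $P$ be the orthogonal projector onto $g^\perp$, and put $\chi:=\sum_i(g^T\xi_i)^2/\|g\|^2$. This variable has mean $m$ and variance $2m$. Given the numbers $g^T\xi_i$, the vector $\zeta$ is normal with mean $(\chi/m-1)g$ and covariance $\chi\|g\|^2m^{-2}P$.

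For a standard normal $\xi$, any point $x'$, and $\sigma>0$, Gaussian integration by parts gives

$$\frac{d}{d\sigma}\mathbb E\,U(x'+\sigma P\xi)=\sigma\,\mathbb E\operatorname{tr}\big[P\nabla^2U(x'+\sigma P\xi)\big]\le\frac{\sigma D}s .$$

Integrating this and averaging over $\chi$, we obtain

$$\mathbb E\,U(x-a\zeta)\le\mathbb E\,U\big(x-a(\chi/m-1)g\big)+\frac{a^2D}{2sm}\|g\|^2 .$$

By Taylor's formula, the first term on the right is at most $U(x)+a^2\|g\|^2/(sm)$. □

Part (ii) uses only a pointwise bound on the trace. This is why the eigenvectors of $H(x)$ may vary freely.

### 2.2 Moreau envelopes

For $h>0$, let

$$f_h(x):=\min_u\Big\{f(u)+\frac1{2h}\|u-x\|^2\Big\},\qquad g_h:=\nabla f_h .$$

We use the following standard facts [2], where a star denotes the convex conjugate. The minimizer is $\widehat x=x-hg_h(x)$, and

$$g_h(x)=g(\widehat x),\qquad (f_h)_t=f_{h+t},\qquad f_h^*=f^*+\frac h2\|\cdot\|^2 .$$

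Differentiating $x=\widehat x+hg(\widehat x)$ gives $\nabla^2f_h(x)=H(\widehat x)(I+hH(\widehat x))^{-1}$. Hence

$$0\preceq\nabla^2f_h\preceq I/h,\qquad\operatorname{tr}\nabla^2f_h\le d(h)/h . \tag{4}$$

### 2.3 The error measure

We measure how well a point $y$ replaces $\widehat x$ by the Fenchel–Young gap

$$e_h(x,y):=f_h(x)+f_h^*(g(y))-g(y)^Tx .$$

It is finite because $f^*(g(y))=g(y)^Ty-f(y)$. As a function of the vector $g(y)$, it is $h$-strongly convex with minimum $0$ at $g_h(x)$. Therefore

$$\frac h2\|g(y)-g_h(x)\|^2\le e_h(x,y). \tag{5}$$

A randomized procedure is called an **$(h,\delta,\eta)$-routine** if, for every input $x$, its output $y$ satisfies

$$\mathbb E\,e_h(x,y)\le h\big(\delta\|g_h(x)\|^2+\eta\big), \tag{6}$$

$$\mathbb E\,f(y)\le f_h(x)+h\big(\|g_h(x)\|^2+\eta\big). \tag{7}$$

For very short steps, such a routine needs no function evaluations.

**2.2 Proposition.** *Assume (A1), (A2), and $Lh\le\delta\le1$. Then returning $y=x$ is an $(h,\delta,0)$-routine.*

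*Proof.* Put $q:=g_h(x)$, so that $x-\widehat x=hq$ and $f_h(x)=f(\widehat x)+\frac h2\|q\|^2$. Then

$$e_h(x,x)=f(\widehat x)-f(x)-g(x)^T(\widehat x-x)+\frac h2\|g(x)-q\|^2\le\frac{Lh^2+L^2h^3}2\|q\|^2\le h\delta\|q\|^2 .$$

Moreover, $f(x)\le f(\widehat x)+h\|q\|^2+\frac12Lh^2\|q\|^2\le f_h(x)+h\|q\|^2$. □

## 3 A basic version of `MLDFO`

### 3.1 `MLDFO-basic`

`MLDFO-basic` is a single level of the method. It turns a routine for the step size $h$ into one for the step size $(K+1)h$, using about $\sqrt K$ calls.

**Algorithm 1** `MLDFO-basic`, *one level*

**Input:** A point $x$.

**Requirements:** A routine `inner`, its step size $h>0$ and accuracy $\delta\in(0,1)$, an expansion factor $K\ge3$, and a number $m$ of directions.

**Output:** A point $y$.

1. Set $t:=Kh$, $\theta:=1/(2\sqrt K)$, $\gamma:=1+\theta/8$, and $N:=\lceil18\sqrt K\log(K^2/\delta)\rceil$.
2. Draw $\iota\in\{0,\dots,N\}$ with $\Pr(\iota=j)$ proportional to $\gamma^j$. Set $v_0:=z_0:=x$.
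3. For $j=0,\dots,\iota$:
   - Set $w_j:=(v_j+\theta z_j)/(1+\theta)$.
   - Compute $y_j$ by calling `inner` at $w_j$.
   - Compute $\widetilde g_j$ by calling `RandDiff` at $y_j$ with $m$ directions.
   - Set $c_j:=x-t\widetilde g_j$.
   - Set $z_{j+1}:=(z_j+\theta c_j)/(1+\theta)$ and $v_{j+1}:=(Kw_j+c_j)/(K+1)$.
4. Return $y:=y_\iota$.

Every call uses fresh random numbers.

### 3.2 Robustness of `MLDFO-basic`

The next theorem is the core of the paper. Its essential feature is that the factor by which $\delta$ grows does not depend on $K$ or $n$.

**3.1 Theorem.** *Assume (A1)–(A3). Let `inner` be an $(h,\delta,\eta)$-routine, and suppose that*

$$K\ge3,\qquad\delta\le10^{-4}/K,\qquad m\ge\big(1+d(h+t)\big)/\delta .$$

*Then `MLDFO-basic` is an $\big(h+t,\ 100\delta,\ 10^4(\eta+\sqrt K\beta)\big)$-routine.*

*Proof.* We may let the loop run through $j=N$ and draw $\iota$ afterwards. By induction, (5) and (6) show that $v_j$, $z_j$, $w_j$, and $g(y_j)$ have finite second moments. We repeatedly use $\theta^2t=h/4$ and $\theta<0.3$. Since $\log\gamma\ge\theta/9$,

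$$Z:=\sum_{j=0}^N\gamma^j\ge K^2/\delta . \tag{8}$$

**Step 1, notation.** Put $F:=f_h$ and $q:=g_{h+t}(x)$. The algorithm commutes with translations, so we place the origin at $x-tq$. Then

$$x=tq,\qquad\nabla F(0)=q,\qquad f_{h+t}(x)=F(0)+\tfrac t2\|q\|^2 .$$

Define

$$G(u):=F(u)-F(0)-q^Tu,\qquad W(z):=\min_u\Big\{G(2u)+\frac1{2t}\|z-u\|^2\Big\}.$$

Both functions are convex and nonnegative, and both vanish at $0$. In particular, $G^*\ge0$.

We have $W(z)=G_{4t}(2z)$, and $G_{4t}$ differs from a translate of $f_{h+4t}$ by an affine function. Write $\overline d:=d(h+t)$. By (4) and the monotonicity properties of $d$,

$$\nabla^2G\preceq I/h,\quad\operatorname{tr}\nabla^2G\le\overline d/h,\qquad\nabla^2W\preceq I/t,\quad\operatorname{tr}\nabla^2W\le4\overline d/t . \tag{9}$$

Put $r_j:=g(y_j)-q$, $\widetilde r_j:=\widetilde g_j-q$, and $e_j:=e_h(w_j,y_j)$. Since $G^*(r_j)=F^*(g(y_j))+F(0)$,

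$$e_j=G(w_j)+G^*(r_j)-r_j^Tw_j,\qquad e_{h+t}(x,y_j)=G^*(r_j)+\tfrac t2\|r_j\|^2 . \tag{10}$$

Since $c_j=-t\widetilde r_j$, the updates become

$$z_{j+1}=\frac{z_j-\theta t\widetilde r_j}{1+\theta},\qquad v_{j+1}=\frac K{K+1}(w_j-h\widetilde r_j). \tag{11}$$

Our potential and the quantity to be made small are

$$\Phi_j:=G(v_j)+(1+\tfrac\theta2)W(z_j),\qquad\Gamma_j:=G(w_j)+G^*(r_j)+\tfrac t2\|r_j\|^2 .$$

In Steps 2 and 3 we omit the index $j$ where possible.

**Step 2, an update with the exact gradient at $y$.** By (5), $h\|r-\nabla G(w)\|^2\le2e$. Hence

$$G(w-hr)\le G(w)-\tfrac h2\|r\|^2+h\,r^T(r-\nabla G(w))\le G(w)-\tfrac h4\|r\|^2+2e . \tag{12}$$

Let $u$ attain the minimum defining $W(z)$. We use the same $u$ at the point $z-\theta tr$ and insert $\theta z=(1+\theta)w-v$. This gives

$$W(z-\theta tr)\le W(z)+r^Tv+\theta\,r^Tu-(1+\theta)r^Tw+\tfrac h8\|r\|^2 .$$

The Fenchel–Young inequality and $G(2u)\le W(z)$ yield

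$$r^Tv\le G(v)+G^*(r),\qquad r^Tu\le\tfrac12\big(W(z)+G^*(r)\big).$$

Substituting these bounds and the value of $r^Tw$ from (10), we find

$$W(z-\theta tr)\le\Phi-(1+\theta)G(w)-\tfrac\theta2G^*(r)+(1+\theta)e+\tfrac h8\|r\|^2 .$$

We add $(1+\theta/2)$ times (12). Since $\theta/2\ge\theta^2$ and $h/8=\theta^2t/2$, the result is

$$W(z-\theta tr)+(1+\tfrac\theta2)G(w-hr)\le\Phi-\theta^2\Gamma+4e . \tag{13}$$

**Step 3, the errors of `RandDiff`.** We have $\widetilde r=r+\zeta+b$. Condition on everything up to and including $y$. By (3) and (9), replacing $r$ by $r+\zeta$ increases the left side of (13) in expectation by at most

$$\Big(\frac{4\overline d+2}8+\frac54\cdot\frac{\overline d+2}2\Big)\frac{h\|g(y)\|^2}m\le\frac32h\delta\|g(y)\|^2\le3h\delta\big(\|q\|^2+\|r\|^2\big). \tag{14}$$

Next we include $b$. A nonnegative function $U$ with $\nabla^2U\preceq I/s$ satisfies $\|\nabla U\|^2\le2U/s$. For all vectors $a$ and $a'$, it follows that

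$$U(a+a')\le(1+\tfrac\theta4)\Big(U(a)+\frac2{\theta s}\|a'\|^2\Big).$$

Applied to $W$ and to $(1+\theta/2)G$, this contributes the factor $1+\theta/4$ and the additional term

$$\frac2\theta\Big(\theta^2t+\frac54h\Big)\|b\|^2=6\sqrt K\,h\|b\|^2 . \tag{15}$$

On the other hand, (11), convexity, and $G(0)=W(0)=0$ give

$$\begin{aligned}W(z-\theta t\widetilde r)+(1+\tfrac\theta2)G(w-h\widetilde r)&\ge(1+\theta)W(z_{j+1})+(1+\tfrac\theta2)G(v_{j+1})\\&\ge\frac{1+\theta}{1+\theta/2}\,\Phi_{j+1}\ \ge\ (1+\tfrac\theta4)\gamma\,\Phi_{j+1}.\end{aligned}$$

Together with (13)–(15), this shows that

$$\gamma\,\mathbb E\Phi_{j+1}\le\mathbb E\big[\Phi-\theta^2\Gamma+4e+3h\delta(\|q\|^2+\|r\|^2)\big]+6\sqrt Kh\beta .$$

Furthermore,

$$h\|\nabla F(w)\|^2\le2h\|q\|^2+2h\|\nabla G(w)\|^2\le2h\|q\|^2+4G(w). \tag{16}$$

Thus (6) for `inner` gives $4\mathbb Ee\le8h\delta\|q\|^2+16\delta\,\mathbb EG(w)+4h\eta$. Because $\delta\le10^{-4}/K$, each of the terms $16\delta G(w)$ and $3h\delta\|r\|^2$ is at most $\theta^2\Gamma/4$. We conclude that

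$$\gamma\,\mathbb E\Phi_{j+1}+\tfrac12\theta^2\,\mathbb E\Gamma_j\le\mathbb E\Phi_j+h\big(11\delta\|q\|^2+4\eta+6\sqrt K\beta\big). \tag{17}$$

**Step 4, proof of (6).** From (9) and $v_0=z_0=tq$,

$$\Phi_0\le\big(\tfrac K2+\tfrac58\big)t\|q\|^2\le Kt\|q\|^2 .$$

Multiply (17) by $\gamma^j/Z$ and sum over $j$. The potentials telescope. With (8) and $2/\theta^2=8K$, we obtain

$$\mathbb E\Gamma_\iota\le t\big(96\delta\|q\|^2+32\eta+48\sqrt K\beta\big). \tag{18}$$

By (10), $e_{h+t}(x,y_\iota)\le\Gamma_\iota$. This proves (6) with the stated parameters.

**Step 5, proof of (7).** By (7) for `inner`, (16), and $G(w_j)\le\Gamma_j$,

$$\mathbb Ef(y_\iota)\le F(0)+\mathbb E\,q^Tw_\iota+5\,\mathbb E\Gamma_\iota+2h\|q\|^2+h\eta . \tag{19}$$

It remains to bound the linear term. Let $\alpha_j$, $\nu_j$, $\psi_j$, and $\rho_j$ be the absolute values of the expectations of $q^Tz_j$, $q^Tv_j$, $q^Tw_j$, and $q^T\widetilde r_j$, respectively. The definition of $w_j$ and (11) imply

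$$(1+\theta)\psi_j\le\nu_j+\theta\alpha_j,\qquad\nu_{j+1}\le\psi_j+h\rho_j,\qquad(1+\theta)\alpha_{j+1}\le\alpha_j+\theta t\rho_j .$$

Since $\gamma h\le2\theta t$ and $\gamma/(1+\theta)\le1-\theta/2$, we get

$$\gamma\nu_{j+1}+\tfrac\theta2\psi_j\le\nu_j+\theta\alpha_j+2\theta t\rho_j,\qquad2\gamma\alpha_{j+1}\le(2-\theta)\alpha_j+2\theta t\rho_j .$$

Adding these gives

$$\gamma(\nu_{j+1}+2\alpha_{j+1})+\tfrac\theta2\psi_j\le\nu_j+2\alpha_j+4\theta t\rho_j .$$

Here $\nu_0+2\alpha_0=3t\|q\|^2$, and $\rho_j\le\|q\|(\mathbb E\|r_j\|+\sqrt\beta)$ by Proposition 2.1(i). Summing with the weights $\gamma^j/Z$ as before,

$$\begin{aligned}\mathbb E\,q^Tw_\iota&\le3\delta t\|q\|^2+8t\|q\|\big(\mathbb E\|r_\iota\|+\sqrt\beta\big)\\&\le(\tfrac12+3\delta)t\|q\|^2+128\,\mathbb E\Gamma_\iota+64t\beta .\end{aligned}$$

The last step uses $8aa'\le a^2/4+64a'^2$ twice, together with $t\|r_j\|^2\le2\Gamma_j$. Inserting this bound and (18) into (19) yields

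$$\mathbb Ef(y_\iota)\le f_{h+t}(x)+(2h+12771\,\delta t)\|q\|^2+10^4(h+t)(\eta+\sqrt K\beta).$$

Finally, $12771\,\delta\le\frac12$ and $2h+t/2\le h+t$. This proves (7). □

## 4 The multilevel method

### 4.1 `MLDFO`

`MLDFO` uses `MLDFO-basic` as its own inner routine. The expansion factors increase with depth. This keeps the number of levels small, and for $p>\frac12$ it makes the costs of the levels summable.

**Algorithm 2** `MLDFO`, *multilevel method for convex DFO*

**Input:** A point $x$.

**Requirements:** A step size $h>0$ and the constants $S$, $p$, $\omega$ from (A2) and (A3).

**Output:** A point $y$.

1. Set $h_i:=2^{-i(i+1)}h$ and $\delta_i:=10^{-2i-3}$. Let $J$ be the least $i\ge0$ with $Lh_i\le\delta_i$.
2. Let level $J$ return its input.
3. For $0\le i<J$, let level $i$ be `MLDFO-basic` with level $i+1$ as `inner` and with the parameters
$$h_{i+1},\qquad\delta_{i+1},\qquad K=4^{i+1}-1,\qquad m=\big\lceil(1+(Sh_i)^p)/\delta_{i+1}\big\rceil .$$
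4. Return the output of level $0$ at $x$.

### 4.2 Complexity of `MLDFO`

**4.1 Theorem.** *Assume (A1)–(A3) and $Sh\ge4$. For some $\eta_0\le A(Sh)Sn^2\omega$, the output of `MLDFO` satisfies*

$$\mathbb Ef(y)-\widehat f\le3\big(f_h(x)-\widehat f\,\big)+h\eta_0,\qquad\mathbb E\|g(y)\|^2\le\frac5h\big(f_h(x)-\widehat f\,\big)+4\eta_0 . \tag{20}$$

*Every run uses at most $\min\{C_p,A(Sh)\}(Sh)^p$ function evaluations. It stores $\mathcal O(\sqrt{\log(Sh)})$ vectors and performs $\mathcal O(n)$ operations per evaluation.*

*Proof.* The definition of $J$ and $L=4S$ give $J=\mathcal O(\sqrt{\log(Sh)})$.

**Accuracy.** By Proposition 2.2, level $J$ is an $(h_J,\delta_J,0)$-routine. At level $i<J$ we have

$$(K+1)h_{i+1}=h_i,\qquad K\delta_{i+1}\le10^{-4},\qquad100\delta_{i+1}=\delta_i .$$

The number $m$ is large enough by (A2). Theorem 3.1 and downward induction show that level $i$ is an $(h_i,\delta_i,\eta_i)$-routine, where $\eta_J:=0$ and $\eta_i:=10^4(\eta_{i+1}+2^{i+1}\beta)$. Hence $\eta_0\le10^{5J}\beta\le A(Sh)Sn^2\omega$.

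Since $f_h(x)=f(\widehat x)+\frac h2\|g_h(x)\|^2$, we have $h\|g_h(x)\|^2\le2(f_h(x)-\widehat f\,)$. The first bound in (20) now follows from (7). The second follows from (5) and (6), which give

$$\mathbb E\|g(y)\|^2\le(2+4\delta_0)\|g_h(x)\|^2+4\eta_0 .$$

**Cost.** Let $c_1$ and $c_2$ denote absolute constants. One call of level $i$ makes at most $c_1(i+1)2^{i+1}$ iterations. The total number of iterations at level $i$ is therefore at most

$$\prod_{l=0}^ic_1(l+1)2^{l+1}=(2c_1)^{i+1}(i+1)!\,\sqrt{h/h_i}.$$

Each of them spends $m+1$ evaluations in `RandDiff`. So the total number of evaluations is at most

$$\sum_{i=0}^{J-1}c_2^{\,i+1}(i+1)!\,\big(1+(Sh_i)^p\big)\sqrt{h/h_i}. \tag{21}$$

For $i<J$, the minimality of $J$ gives $h/h_i<10^{2i+3}Lh$. Thus the terms of (21) that come from the summand $1$ add up to at most $A(Sh)\sqrt{Sh}$. For $p>\frac12$, this is at most $C_p(Sh)^p$.

The remaining terms equal

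$$(Sh)^p\sum_{i=0}^{J-1}c_2^{\,i+1}(i+1)!\;2^{-(p-1/2)i(i+1)} .$$

This sum is at most $Jc_2^JJ!\le A(Sh)$. For $p>\frac12$, the corresponding infinite series converges, so the sum is also at most $C_p$.

Each level stores $\mathcal O(1)$ vectors, and each iteration performs $\mathcal O(mn)$ operations outside `inner`. □

**4.2 Corollary.** *Assume (A1)–(A3).*

*(i) Let $T:=SR^2/\varepsilon\ge4$ and $\omega\le\varepsilon/(n^2TA(T))$. Started at $x_0$ with $h=4R^2/\varepsilon$, `MLDFO` uses at most $\min\{C_p,A(T)\}T^p$ evaluations and achieves $\mathbb Ef(y)-\widehat f\le\varepsilon/2$. In particular, $f(y)-\widehat f\le\varepsilon$ with probability at least $\frac12$.*

*(ii) Let $f(x_0)-\widehat f\le\Delta$, $T:=S\Delta/\varepsilon^2\ge4$, and $\omega\le\varepsilon^2/(n^2SA(T))$. With $h=10\Delta/\varepsilon^2$, `MLDFO` uses at most $\min\{C_p,A(T)\}T^p$ evaluations and achieves $\mathbb E\|g(y)\|^2\le\varepsilon^2$.*

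*(iii) Suppose that $f(x)-\widehat f\ge\frac\mu2\operatorname{dist}(x,\operatorname{argmin}f)^2$ for all $x$, where $0<\mu\le4S$, and put $T:=16S/\mu$. Run `MLDFO` $k$ times with $h=16/\mu$, each time from the previous output. This uses at most $k\min\{C_p,A(T)\}T^p$ evaluations and achieves*

$$\mathbb Ef(y)-\widehat f\le2^{-k}\big(f(x_0)-\widehat f\,\big)+TA(T)n^2\omega .$$

*Proof.* For (i), insert $f_h(x_0)-\widehat f\le R^2/(2h)$ into (20) and apply Markov's inequality. For (ii), insert $f_h(x_0)\le f(x_0)$. In (iii), we have $f_h(x)-\widehat f\le(f(x)-\widehat f\,)/(\mu h)$. So each run at least halves the expected error, apart from the term $h\eta_0$. Summing the geometric series gives the claim. □

Part (ii) is the counterpart of the $\mathcal O(n\varepsilon^{-2})$ bound in [9, Theorem 3.3]. Under our stronger assumptions, the factor $n$ disappears and the exponent $2$ falls to $2p$, or to $1+o(1)$ when $p=\frac12$.

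To illustrate (iii), fix $1<\nu<2$. Suppose that the $i$th eigenvalue of every $H(x)$ lies between two fixed positive multiples of $i^{-\nu}$. The condition number is then of order $n^\nu$, but $T^p=\mathcal O(n)$. With exact values, halving the expected error costs only as much as a bounded number of finite difference gradients.

## 5 Lower bounds

The following bounds use the standard device of hiding a random direction. They hold for quadratics with exact values and for methods with unlimited memory.

**5.1 Theorem.** *Let $p,S,R,\varepsilon>0$ and $T:=SR^2/\varepsilon$. Consider the convex quadratics on $\mathbb R^n$ that satisfy $\operatorname{tr}H^p\le S^p$ and have a minimizer within distance $R$ of $x_0=0$. Suppose that, on each of them, a method uses at most $N$ exact function values and returns $y$ with $f(y)-\widehat f\le\varepsilon$ with probability at least $\frac12$. Then:*

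*(i) $N+1\ge\frac14\min\{n,\lfloor(T/4)^p\rfloor\}$.*

*(ii) If $p>1$ and $T\ge16$, then $N+1\ge n^{1-1/p}/18$.*

*(iii) If the method is deterministic and $T>2$, then $N+1\ge n$.*

*Proof.* Let $a$ be uniformly distributed on the sphere of radius $R$ in $\mathbb R^k$. Suppose that a query $x\in\mathbb R^k$ reveals at most $a^Tx$. Let $Q$ be the orthogonal projector onto the span of the $N$ queries and the output. We claim that

$$\mathbb E\|Qa\|^2\le(N+1)R^2/k . \tag{22}$$

This is trivial if $N+1\ge k$. Otherwise, fix the random numbers of the method and orthonormalize its queries and output as they occur. Whenever one of them depends linearly on its predecessors, insert another orthonormal vector. Given the coordinates of $a$ along the first $j$ vectors, its remaining component is uniform on a sphere in their orthogonal complement. Hence the $N+1$ coordinates have the same joint distribution as in a fixed orthonormal basis. This proves (22).

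(i) Let $k:=\min\{n,\lfloor(T/4)^p\rfloor\}$, and assume $k\ge1$. Let $P$ select the first $k$ coordinates, and take

$$f(x):=\frac{2\varepsilon}{R^2}\|Px-a\|^2 .$$

Then $\operatorname{tr}H^p=k(4S/T)^p\le S^p$, and a function value reveals only $a^TPx$. Success implies $\|Py-a\|^2\le R^2/2$, and hence $\|Qa\|^2\ge R^2/2$. By (22), this has probability at most $2(N+1)/k$.

(ii) Take $k=n$ and

$$f(x):=\frac S{4R^2}(a^Tx-R^2)^2+\frac S{4n^{1/p}}\|x-a\|^2 .$$

The Hessian of each summand has Schatten $p$-norm $S/2$, so $\operatorname{tr}H^p\le S^p$. The minimizer is $a$, and a function value reveals at most $a^Tx$.

Since $\varepsilon\le SR^2/16$, success implies $a^Ty\ge R^2/2$ and $\|y\|\le\frac32Rn^{1/(2p)}$. Therefore $\|Qa\|^2\ge R^2/(9n^{1/p})$. By (22), this has probability at most $9(N+1)n^{1/p-1}$.

(iii) Answer every query by $SR^2/2$. If $N+1<n$, some vector $a$ of norm $R$ is orthogonal to all queries and to the output. The function $f(x):=S(a^Tx-R^2)^2/(2R^2)$ belongs to the class and agrees with all answers. Its error at the output is $SR^2/2>\varepsilon$. □

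## 6 Conclusion

For twice continuously differentiable convex functions with $\operatorname{tr}H(x)^p\le S^p$ and exact values, the best randomized evaluation bound that is independent of $n$ is as follows, with $T=SR^2/\varepsilon\to\infty$.

- For $\frac12<p\le1$, it is $\Theta_p(T^p)$.
- For $p=\frac12$, it is $T^{1/2+o(1)}$. This is the exponent that Nesterov's method attains with full gradients.
- For $p>1$, no such bound exists.

The hard functions in Theorem 5.1(i) are perfectly conditioned in their $\Theta(T^p)$ relevant variables. So for $\frac12<p\le1$, ill conditioning, varying eigenvectors, and additional flat variables together cost only a factor depending on $p$.

Some questions remain open. We have not removed the factor $A(T)$ at $p=\frac12$. For $p<\frac12$, the upper bound $T^{1/2+o(1)}$ still applies but does not match the lower bound $T^p$. The required precision $\omega$ depends on $n$, and nonconvex functions, which [9] allows, are not covered. The constants in Algorithm 2 were chosen for the proof, and we make no claim about its numerical performance.
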